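\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\eps}{\varepsilon}

\title{On Entropy Metrics beyond the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Schur-concave, supermodular function $F$ gives a pseudometric $d_F(p,q)=F(p)+F(q)-2F(p\vee q)$ on the majorization lattice. Majorization is a special case of matrix majorization, which compares $m$-tuples of distributions and is not a lattice for $m\ge3$. We replace $F(p\vee q)$ by the supremum of $F$ over common upper bounds and ask for which $F$ the triangle inequality survives. Our first result gives a necessary and sufficient condition for every $m$. It covers nonlinear $F$ that are suitably twice differentiable and whose derivatives are concave functions of the posterior with nondegenerate Hessians, steep at the boundary if $m\ge3$. The condition combines a curvature inequality of Ma--Trudinger--Wang type with diminishing returns to information. For linear $F$ in this class, the triangle inequality is equivalent to a Kantorovich--Rubinstein duality. This gives an exact decision-theoretic formula for the unique information of Bertschinger et al. Our second result assumes no regularity. Among all conditional entropies that are additive, normalized, invariant under relabeling and monotone under data processing, only Shannon's gives a metric for every $m$. No other satisfies the triangle inequality even up to constants that are independent of $m$ and of the prior.
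\end{abstract}

\section{Introduction}

A common way to compare two sources of information is to look for the least informative source that dominates both, and to measure how far each falls short of it. For sorted probability vectors the dominating object is the join $p\vee q$ of the majorization lattice. Shannon entropy is supermodular on this lattice \cite{CV02}, and Cicalese, Gargano and Vaccaro \cite{CGV13} deduced that
\begin{equation}\label{eq:lattice}
d_F(p,q)=F(p)+F(q)-2F(p\vee q)
\end{equation}
is a metric for $F=H$. Supermodularity has since been proved for ranges of R\'enyi, Tsallis and Sharma--Mittal entropies \cite{YS26,SJDC26,BV26}. Hariharan, Krishnan and Deshpande \cite{HKD26} study the R\'enyi metrics of orders $1\le\alpha<\infty$ and find the equality cases of their triangle inequality for $\alpha>1$. They also note that \eqref{eq:lattice} is a pseudometric for every Schur-concave supermodular $F$. That observation is our starting point.

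Many comparisons involve several distributions on one unlabeled set: several goods shared among a population, the abundances of species at several sites, or the laws of a measurement under $m$ hypotheses. The appropriate order is then \emph{matrix majorization}, also called the Blackwell order \cite{Bla53,Dahl99}. Ordinary majorization sits inside the case $m=2$. For $m\ge3$ joins need not exist \cite{BR14}, and the lattice proof of the triangle inequality is unavailable. Formula \eqref{eq:lattice} still makes sense, however, if $F(p\vee q)$ is read as the supremum of $F$ over all common upper bounds.

Two instances of this construction are known, in separate literatures. For Shannon conditional entropy it is the symmetrized \emph{unique information} of Bertschinger, Rauh, Olbrich, Jost and Ay \cite{BROJA}. Its triangle inequality was proved in \cite{RBOJ19} using the chain rule. For variance and the convex order on $\R^d$, Bo\l botowski and Bouchitt\'e \cite{BB24} proved a Kantorovich--Rubinstein duality that identifies the distance with a multiple of Zolotarev's metric. Both proofs use special properties of the functional.

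In this work we ask which functionals $F$ give a triangle inequality. We give two answers.
\begin{itemize}
\item \emph{A classification for fixed $m$:} Theorem~\ref{thm:main} gives a necessary and sufficient condition for every $F$ that is smooth in the sense of Definition~\ref{def:smooth}. That definition requires nondegenerate Hessians and, for $m\ge3$, steepness at the boundary. For smooth linear $F$ the condition is equivalent to a dual formula for $d_F$ (Theorem~\ref{thm:dual}). We deduce an operational formula for unique information. For $m\ge3$ we also find the exact range of orders $\alpha\in(0,\infty)$ that give a metric. It is $\{1\}$ for Arimoto's R\'enyi entropy, and an interval $[\alpha_m,1]$ with $\alpha_m\to1$ for Tsallis entropy.
\item \emph{A characterization of Shannon entropy:} The usual axioms for a conditional entropy admit an infinite-dimensional family of solutions \cite{RHT26}. Theorem~\ref{thm:shannon} shows that the triangle inequality, imposed for all alphabets and priors, selects Shannon's. This remains true if the inequality is weakened by fixed multiplicative and additive constants. No continuity, chain rule or averaging rule is assumed. Earlier characterizations of Shannon's quantities use, for example, subadditivity \cite{AFN74} or a sufficiency axiom for Bayes risks \cite{JCVW15}.
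\end{itemize}

\emph{Notation:} We write $[m]=\{1,\dots,m\}$, $\Delta$ for the probability simplex in $\R^m$, $\Delta^\circ$ for its relative interior, and $T=\{\eta\in\R^m:\sum_x\eta_x=0\}$. The integral of $f$ against $\mu$ is $\ip f\mu$, and $\|f\|$ is the supremum norm on $\Delta$. Functions on $\Delta$ are extended to $\R^m_+$ by $f(\theta p)=\theta f(p)$ for $\theta\ge0$. Logarithms are natural unless stated otherwise.

\section{Preliminaries: Matrix Majorization and the Distance $d_F$}

Fix $m\ge2$ and a prior $\pi\in\Delta^\circ$, and let $X\sim\pi$. An observation $Y$ with finitely many values is described by the $m$ distributions $P_{Y|X=x}$.

\begin{definition}[Experiments and matrix majorization]
The \emph{experiment} $\mu_Y$ is the law of the posterior $P_{X|Y}\in\Delta$. The set $\E$ of experiments consists of all finitely supported probability measures on $\Delta$ with mean $\pi$. It carries the weak topology. We write $\mu_Y\preceq\mu_Z$ if a single stochastic matrix maps $P_{Z|X=x}$ to $P_{Y|X=x}$ for every $x$.
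\end{definition}

By Blackwell's theorem \cite{Bla53}, $\mu\preceq\nu$ if and only if $\ip u\mu\ge\ip u\nu$ for every continuous concave $u$ on $\Delta$. In particular, the order is preserved by mixtures and by weak limits.

\begin{definition}[The distance $d_F$]
Let $F:\E\to\R$ be \emph{monotone}, meaning that $\mu\preceq\nu$ implies $F(\mu)\ge F(\nu)$. Put
\[
J_F(\mu,\nu)=\sup\{F(\rho):\rho\succeq\mu,\ \rho\succeq\nu\},\qquad
d_F(\mu,\nu)=F(\mu)+F(\nu)-2J_F(\mu,\nu).
\]
If $F=\ip h\cdot$ for a continuous concave $h$, we call $F$ \emph{linear} and write $J_h$ and $d_h$.
\end{definition}

A \emph{coupling} of $\mu_Y$ and $\mu_Z$ is an experiment $\mu_{(Y,Z)}$ arising from a law of $(X,Y,Z)$ with the given marginals on $(X,Y)$ and $(X,Z)$. Couplings are common upper bounds. Conversely, every common upper bound dominates a coupling, obtained by applying the two stochastic matrices independently to its output. So the supremum may be restricted to couplings. These form a nonempty compact set, and each has at most $|\supp\mu|\,|\supp\nu|$ atoms. The supremum is therefore attained when $F$ is continuous.

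The function $d_F$ is nonnegative and symmetric, and it vanishes on the diagonal. If $F$ is continuous and strictly monotone, it vanishes only there. The remaining metric axiom is the triangle inequality.

\begin{remark}[Relation to the majorization lattice]
Let $m=2$. Represent a sorted vector $p$ of length $n$ by the pair $(p,\mathsf u_n)$, where $\mathsf u_n$ is uniform. For $m=2$ the order $\preceq$ is the pointwise order of concave Lorenz curves. It is a lattice order, and on these pairs it restricts to majorization, with the same join. Thus $J_F(p,q)=F(p\vee q)$, and $d_F$ is \eqref{eq:lattice}.
\end{remark}

The following condition takes the place of supermodularity.

\begin{lemma}\label{lem:diamond}
For monotone $F$, the distance $d_F$ satisfies the triangle inequality if and only if
\begin{equation}\label{eq:diamond}
F(\mu)+F(\nu)\le F(\sigma)+J_F(\mu,\nu)\qquad\text{whenever }\sigma\preceq\mu,\nu .
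\end{equation}
\end{lemma}
\begin{proof}
The triangle inequality through $\sigma$ reads $J_F(\mu,\sigma)+J_F(\sigma,\nu)\le F(\sigma)+J_F(\mu,\nu)$. For $\sigma\preceq\mu,\nu$ this is \eqref{eq:diamond}. Conversely, let $\mu'\succeq\mu,\sigma$ and $\nu'\succeq\nu,\sigma$. Then \eqref{eq:diamond} gives
\[
F(\mu')+F(\nu')\le F(\sigma)+J_F(\mu',\nu')\le F(\sigma)+J_F(\mu,\nu).
\]
Take the supremum over $\mu'$ and $\nu'$.
\end{proof}

\section{The Smooth Functionals That Satisfy the Triangle Inequality}

We begin with the class of functionals to be classified.

\begin{definition}[Regular functions and condition (K)]\label{def:regular}
A continuous $h:\Delta\to\R$ is \emph{regular} if it is $C^2$ on $\Delta^\circ$ with Hessian negative definite on $T$ and, when $m\ge3$, it is \emph{steep}: no affine function $\ell\ge h$ equals $h$ at a boundary point. For $p\in\Delta^\circ$ and $\xi\in\R^m$, let
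\begin{equation}\label{eq:K}
K_h(p,\xi)=\max_{\eta\in T}\bigl\{2\,\xi\cdot\eta+D^2h(p)[\eta,\eta]\bigr\}.
\end{equation}
This is the quadratic form of the inverse of $-D^2h(p)$. We say that $h$ satisfies \emph{condition (K)} if, for every $\xi\in\R^m$,
\[
p\mapsto K_h(p,\xi)\quad\text{is convex on }\{p\in\Delta^\circ:\xi\cdot p=0\}.
\]
\end{definition}

Adding a constant to all entries of $\xi$ does not change $K_h$. So (K) says that $K_h(\cdot,\xi)$ is convex in every direction orthogonal to $\xi$. It holds automatically when $m=2$. It has the form of the weak Ma--Trudinger--Wang condition from the regularity theory of optimal transport \cite{MTW05,Loe09}.

\begin{definition}[Smooth functionals]\label{def:smooth}
A continuous $F:\E\to\R$ is \emph{smooth} if there are continuous maps $\mu\mapsto h_\mu\in C(\Delta)$ and $\mu\mapsto k_\mu\in C(\Delta\times\Delta)$ with the following properties. Along every segment $\mu_t=(1-t)\mu+t\nu$,
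\[
\frac{d}{dt}F(\mu_t)=\ip{h_{\mu_t}}{\nu-\mu},\qquad
\frac{d}{dt}h_{\mu_t}(p)=\ip{k_{\mu_t}(p,\cdot)}{\nu-\mu}.
\]
Each $h_\mu$ is regular. Each $k_\mu(p,q)$ has continuous derivatives $D_p^iD_q^jk_\mu$, for $0\le i,j\le2$, on $\Delta^\circ\times\Delta^\circ$.
\end{definition}

For example, let $F(\mu)=g(\ip{f_1}\mu,\dots,\ip{f_r}\mu)$, where $g$ is $C^2$ and $f_i\in C(\Delta)\cap C^2(\Delta^\circ)$. Then $F$ is smooth provided that each $h_\mu=\sum_i(\partial_ig)f_i$ is regular. A smooth $F$ is monotone. It is strictly monotone if every $h_\mu$ is strictly concave on all of $\Delta$.

\begin{theorem}[Classification]\label{thm:main}
Let $m\ge2$ and let $F$ be smooth. Then $d_F$ satisfies the triangle inequality if and only if both of the following hold:
\begin{itemize}
\item[\normalfont(C1)] every $h_\mu$ satisfies condition (K);
\item[\normalfont(C2)] $h_\mu-h_\nu$ is concave whenever $\mu\preceq\nu$.
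\end{itemize}
\end{theorem}

Condition (C2) expresses diminishing returns: a given small refinement lowers $F$ by less when more is already known. For $m=2$ it is the whole criterion. Condition (C1) is the new obstruction that appears for $m\ge3$.

The proof has three steps. We first show that (K) yields a dual formula for linear functionals. We then use (C2) to integrate the linear case along a path. Finally, we derive (C1) and (C2) from \eqref{eq:diamond} by testing it on small perturbations.

\subsection{Duality for linear functionals}

Let $\W_h$ be the set of continuous $w:\Delta\to\R$ such that both $w$ and $h-w$ are concave. For a finite list $b=(b_1,\dots,b_r)$ of vectors in $\R^m$, put
\begin{equation}\label{eq:wb}
w_b(p)=\max\Bigl\{\sum_j\bigl(h(z_j)-b_j\cdot z_j\bigr):\ z_j\in\R^m_+,\ \sum_jz_j=p\Bigr\}.
\end{equation}
This is the least concave majorant of $p\mapsto\max_j\{h(p)-b_j\cdot p\}$.

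\begin{lemma}[Splitting]\label{lem:split}
If $h$ is regular and satisfies (K), then $w_b\in\W_h$ for every $b$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

For support functions, the conclusion of the lemma is the \emph{generating set} property of convex geometry \cite{BP00}. Ivanov \cite{Iva07} gave a criterion for that property for smooth bounded sets, and Lemma~\ref{lem:split} is a statement of the same kind for the simplex. The use of such an envelope to prove duality follows the quadratic case in \cite{BB24}.

\begin{theorem}[Kantorovich--Rubinstein duality]\label{thm:dual}
Let $h$ be regular and satisfy (K). For all $\mu,\nu\in\E$,
\begin{equation}\label{eq:Jdual}
J_h(\mu,\nu)=\min_{w\in\W_h}\bigl\{\ip w\mu+\ip{h-w}\nu\bigr\}
=\inf_b\bigl\{\ip{w_b}\mu+\ip{h-w_b}\nu\bigr\}.
\end{equation}
Consequently
\begin{equation}\label{eq:KR}
d_h(\mu,\nu)=\max\bigl\{\ip f{\mu-\nu}:\ f\in C(\Delta),\ h+f\text{ and }h-f\text{ concave}\bigr\},
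\end{equation}
and $d_h$ satisfies the triangle inequality.
\end{theorem}
\begin{proof}
If $w\in\W_h$ and $\rho\succeq\mu,\nu$, then $\ip h\rho=\ip w\rho+\ip{h-w}\rho\le\ip w\mu+\ip{h-w}\nu$. By Lemma~\ref{lem:split}, it remains to show that $J_h$ is at least the last infimum in \eqref{eq:Jdual}, and that the minimum exists.

Let $x_i\in\R^m_+$ be the atoms of $\mu$ multiplied by their masses, and let $y_j$ be those of $\nu$. Restricting to couplings gives
\[
J_h(\mu,\nu)=\max\Bigl\{\sum_{i,j}h(z_{ij}):\ z_{ij}\in\R^m_+,\ \sum_jz_{ij}=x_i,\ \sum_iz_{ij}=y_j\Bigr\}.
\]
Introduce multipliers $a_i,b_j\in\R^m$. The minimax theorem, applied on the compact convex set of nonnegative arrays $z$ of total mass one, gives
\[
J_h(\mu,\nu)=\inf_{a,b}\Bigl\{\sum_ia_i\cdot x_i+\sum_jb_j\cdot y_j+\max_{i,j}\max_{p\in\Delta}\bigl[h(p)-(a_i+b_j)\cdot p\bigr]\Bigr\}.
\]
Adding one constant to all entries of all $a_i$ leaves the expression in braces unchanged, so we may assume that the last term is zero. Then $a_i\cdot p\ge w_b(p)$ on $\Delta$. Also $b_j\cdot p\ge h(p)-w_b(p)$. Hence the expression is at least $\ip{w_b}\mu+\ip{h-w_b}\nu$, as required.

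For attainment, subtract affine functions so that $h$ and $w$ vanish at the vertices of $\Delta$. Then $0\le w\le h$. The set of such $w$ with $w$ and $h-w$ concave is compact under pointwise convergence, and the objective is continuous in that topology. Finite concave functions on a polytope are lower semicontinuous \cite[Theorem~10.2]{Roc70}. Applying this to $w$ and $h-w$ shows that each such $w$ is continuous, so the minimum exists.

Substituting $f=h-2w$ gives \eqref{eq:KR}, whose right side is subadditive in $\mu-\nu$.
\end{proof}

\subsection{From linear to nonlinear functionals}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{If part:} Let $\sigma\preceq\mu,\nu$ and put $\sigma_t=(1-t)\sigma+t\mu$. Let $\omega$ be the modulus of continuity of $t\mapsto h_{\sigma_t}$ on $[0,1]$, and fix an integer $N\ge1$. By (C1), Theorem~\ref{thm:dual} and Lemma~\ref{lem:diamond}, for each $0\le i<N$ there is $\rho_i\succeq\mu,\nu$ with
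\[
\ip{h_{\sigma_{i/N}}}{\rho_i-\nu}\ge\ip{h_{\sigma_{i/N}}}{\mu-\sigma}.
\]
Define a piecewise linear path in $\E$ by
\[
\nu_t=(1-t)\nu+\int_0^t\rho_{\lfloor Ns\rfloor}\,ds.
\]
Since mixtures preserve the order, $\sigma_t\preceq\nu_t$ and $\nu_1\succeq\mu,\nu$. By (C2), $h_{\sigma_t}-h_{\nu_t}$ is concave, so its integral against $\rho_i-\nu$ is nonpositive. For $i/N<t<(i+1)/N$ we obtain
\[
\frac d{dt}F(\nu_t)=\ip{h_{\nu_t}}{\rho_i-\nu}\ge\ip{h_{\sigma_t}}{\rho_i-\nu}
\ge\ip{h_{\sigma_t}}{\mu-\sigma}-4\omega(1/N)=\frac d{dt}F(\sigma_t)-4\omega(1/N).
\]
Integration gives $J_F(\mu,\nu)\ge F(\nu_1)\ge F(\nu)+F(\mu)-F(\sigma)-4\omega(1/N)$. Letting $N\to\infty$ proves \eqref{eq:diamond}.

\emph{Only if part:} See Appendix~\ref{app:necessity}.
\end{proof}

For linear $F$, condition (C2) is trivial. This gives the first statement below. The second is a counterpart, for linear functionals and all $m$, of the equality theorem in \cite{HKD26}.

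\begin{corollary}
For regular $h$, the triangle inequality for $d_h$, condition (K), and the validity of \eqref{eq:KR} for all $\mu,\nu$ are equivalent. When they hold, $d_h(\mu,\nu)=d_h(\mu,\sigma)+d_h(\sigma,\nu)$ if and only if a single $f$ attains the maximum in \eqref{eq:KR} for both $(\mu,\sigma)$ and $(\sigma,\nu)$.
\end{corollary}
\begin{proof}
Only the second statement needs proof. Use $\ip f{\mu-\nu}=\ip f{\mu-\sigma}+\ip f{\sigma-\nu}$. If equality holds, a maximizer for $(\mu,\nu)$ must maximize both terms. Conversely, a common maximizer gives $d_h(\mu,\nu)\ge d_h(\mu,\sigma)+d_h(\sigma,\nu)$.
\end{proof}

\subsection{Relationship to unique information}

Shannon entropy $H$ is regular, and $-D^2H(p)[\eta,\eta]=\sum_x\eta_x^2/p_x$. Thus $K_H(p,\xi)=\sum_xp_x\xi_x^2$ when $\xi\cdot p=0$. This is linear in $p$, so (K) holds.

The unique information of \cite{BROJA} is the minimum of $I(X;Y|Z)$ over couplings, that is,
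\[
UI(X;Y\setminus Z)=H(X|Z)-J_H(\mu_Y,\mu_Z).
\]
It vanishes exactly when $Z$ is at least as good as $Y$ in every decision problem \cite{BROJA}, and it gives upper bounds on differences of risks \cite{VGS23}. Theorem~\ref{thm:dual} gives a meaning to its exact value.

For a loss function $L:[m]\times[r]\to\R$, let
\[
R_L(Y)=\min_{P_{A|X,Y}}\bigl\{\mathbb E\,L(X,A)+I(X;A|Y)\bigr\}.
\]
This is the least total cost to an agent who sees $Y$ for free and pays one unit per nat for further information, as in the theory of rational inattention \cite{Sims03}.

\begin{corollary}[Unique information is a maximal advantage]
For finite random variables $X,Y,Z$,
\[
UI(X;Y\setminus Z)=\sup_L\bigl\{R_L(Z)-R_L(Y)\bigr\},
\]
where $L$ ranges over all loss functions with finitely many actions.
\end{corollary}
\begin{proof}
Restrict $X$ to its support; the case of constant $X$ is trivial. Take $h=H$ and $b_j=L(\cdot,j)$. Given $Y=y$ with posterior $p$, choosing $P_{A|X,Y=y}$ amounts to choosing $z_j=P(X=\cdot\,,A=j\mid Y=y)$ with $\sum_jz_j=p$. The cost is $H(p)-\sum_j(H(z_j)-b_j\cdot z_j)$. So $R_L(Y)=\ip{H-w_b}{\mu_Y}$. Now apply \eqref{eq:Jdual} with $\mu=\mu_Z$ and $\nu=\mu_Y$.
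\end{proof}

\subsection{Hill numbers, Hellinger affinity, and R\'enyi and Tsallis entropies}

For $\alpha\in(0,\infty)\setminus\{1\}$, Arimoto's conditional R\'enyi entropy is $\frac{\alpha}{1-\alpha}\log\ip{\|\cdot\|_\alpha}\mu$, where $\|p\|_\alpha=(\sum_xp_x^\alpha)^{1/\alpha}$. By conditional Tsallis entropy we mean $\ip{S_\alpha}\mu$, where $S_\alpha(p)=(\sum_xp_x^\alpha-1)/(1-\alpha)$. At $\alpha=1$ both are defined to be $H(X|Y)$.

\begin{proposition}\label{prop:examples}
The following hold for every prior $\pi\in\Delta^\circ$ and every $\alpha\in(0,\infty)$.
\begin{enumerate}
\item For every $m$, both $H(X|Y)$ and the Hill number $\exp H(X|Y)$ give metrics.
\item For every $m$ and $\theta\in\Delta^\circ$, the Hellinger affinity $\sum_y\prod_xP(y|x)^{\theta_x}$ gives a pseudometric.
\item For $m=2$, Arimoto's entropy gives a metric if and only if $\alpha\ge1$. For $m\ge3$, it does so if and only if $\alpha=1$.
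\item For $m\ge3$, Tsallis entropy gives a metric if and only if $\alpha\le1$ and
\begin{equation}\label{eq:tsallis}
\max_{p\in\Delta}\Bigl(\sum_xp_x^{\alpha}\Bigr)\Bigl(\sum_xp_x^{2-\alpha}\Bigr)\le\frac{4-2\alpha}{3-\alpha}.
\end{equation}
These orders form an interval $[\alpha_m,1]$, where $0<\alpha_m<1$ and $1-\alpha_m\le2/\log^2(m-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}. The triangle inequality for $H(X|Y)$ is due to \cite{RBOJ19}.
\end{proof}

\section{The Triangle Inequality Characterizes Shannon Entropy}

We now let $m$ and $\pi$ vary and drop all smoothness assumptions. We use the axioms of \cite[Definition~I.1]{RHT26}.

\begin{definition}[Conditional entropy]
A \emph{conditional entropy} assigns a number $\HH(X|Y)\ge0$ to each joint law of two finite random variables, subject to the following axioms.
\begin{itemize}
\item[(A1)] It is unchanged by adding symbols of probability zero, and by permuting the values of $X$ in a way that may depend on $Y$.
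\item[(A2)] It does not decrease when $Y$ is passed through a channel.
\item[(A3)] $\HH(X,X'|Y,Y')=\HH(X|Y)+\HH(X'|Y')$ for independent pairs $(X,Y)$ and $(X',Y')$.
\item[(A4)] A fair bit with constant side information has entropy $\log2$.
\end{itemize}
\end{definition}

By (A2), $\mu_Y\mapsto\HH(X|Y)$ is a well-defined monotone functional for each $m$ and $\pi$. Let $d_\HH$ be its distance.

\begin{theorem}[Characterization of Shannon entropy]\label{thm:shannon}
For a conditional entropy $\HH$, the following are equivalent.
\begin{enumerate}
\item $\HH(X|Y)=H(X|Y)$ for all $X,Y$.
\item $d_\HH$ is a metric for every $m$ and $\pi$.
\item There is a constant $C\ge1$ such that, for every $m$ and $\pi$ and all $\mu,\nu,\sigma\in\E$,
\[
d_\HH(\mu,\nu)\le C\bigl(d_\HH(\mu,\sigma)+d_\HH(\sigma,\nu)+1\bigr).
\]
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:examples} shows that (1) implies (2), and (2) clearly implies (3). For the rest of the section we assume (3) and measure all entropies in bits. We show that a short message changes $\HH$ little (Lemma~\ref{lem:message}), and that a rare event does too (Lemma~\ref{lem:rare}). The method of types then identifies $\HH$.

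Two consequences of the axioms are used throughout. By (A1), $X$ may be replaced by any variable that is in bijection with it given $Y$. By (A2), applied in both directions, $Y$ may be replaced by a function $Y'$ of $Y$ whenever $X$ and $Y$ are independent given $Y'$.

Let $R,A,B$ be functions of a finite random variable $W$, and put
\[
G(A)=\HH(W|R)-\HH(W|R,A)\ge0.
\]
Take $W$ as the hidden variable, and let $\sigma,\mu,\nu$ be the experiments given by $R$, $(R,A)$ and $(R,B)$. These observations are deterministic, so the only coupling of the last two is $(R,A,B)$. Hence
\[
d_\HH(\mu,\sigma)=G(A),\qquad d_\HH(\sigma,\nu)=G(B),\qquad d_\HH(\mu,\nu)=2G(A,B)-G(A)-G(B).
\]
Passing to $n$ independent copies multiplies these three numbers by $n$, which removes the additive constant in (3). Since $(C+1)/2\le C$, we obtain
\begin{equation}\label{eq:gain}
G(A,B)\le C\bigl(G(A)+G(B)\bigr).
\end{equation}

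\begin{lemma}[Short messages]\label{lem:message}
If $M\in\{0,1\}^r$ is a function of $(X,Y)$, then
\[
0\le\HH(X|Y)-\HH(X|Y,M)\le2Cr.
\]
\end{lemma}
\begin{proof}
The lower bound is (A2). For the upper bound we use a one-time pad. Let $U$ be uniform on $\{0,1\}^r$ and independent of $(X,Y)$. Take $W=(X,Y,U)$, $R=Y$, $A=U$ and $B=M\oplus U$. Then $\HH(W|R)=\HH(X|Y)+r$.

Each of $A$ and $B$ is independent of $(X,Y)$, and each determines $W$ together with $(X,Y)$. So $G(A)=G(B)=r$. Also $\HH(W|R,A,B)=\HH(X|Y,M)$. The claim follows from \eqref{eq:gain}.
\end{proof}

Suppose next that, given $Y$, the variable $X$ is uniform on a set of size $N=N(Y)$. After relabeling this set as $[N]$, we may replace $Y$ by $N$. So $\HH(X|Y)$ depends only on the law of $N$. It cannot increase if $N(Y)$ is replaced by $N'(Y)\le N(Y)$. Indeed, this replacement amounts to revealing, in addition to $Y$, a uniformly random $N'$-element subset of $[N]$ that contains $X$.

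For a bounded random variable $S$ with nonnegative integer values, let $\Phi(S)$ be this entropy for $N=2^S$. Then $\Phi$ is monotone in the stochastic order and additive over independent sums, and $\Phi(s)=s$ for constants. We extend it to all bounded integer-valued $S$ by $\Phi(S-s)=\Phi(S)-s$. Thus $\Phi$ is a monotone additive statistic, of the kind studied in \cite{MPST24}. We will not need the representation theorems of \cite{MPST24,RHT26}.

For jointly distributed bounded integer-valued $S,D_1,D_2$ with $D_1,D_2\ge0$, we have
\begin{equation}\label{eq:Phi}
\Phi(S)-\Phi(S-D_1-D_2)\le C\sum_{i=1,2}\bigl(\Phi(S)-\Phi(S-D_i)\bigr).
\end{equation}
To see this, add a constant to $S$ so that $S\ge D_1+D_2$. Let $R=(S,D_1,D_2)$, and let $W$ consist of $R$ and $S$ fair bits. Apply \eqref{eq:gain} with $A$ the first $D_1$ bits and $B$ the next $D_2$ bits.

\begin{lemma}[Rare events]\label{lem:rare}
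Let $s\ge0$ and $k\ge2$ be integers, and let $E$ be an event of probability at most $2^{-k}$. Then $|\Phi(\pm s1_E)|\le3Cs/(k-1)$.
\end{lemma}
\begin{proof}
For an event $E_j$ of probability $2^{-j}$, put $a_j=\Phi(s1_{E_j})$ and $b_j=-\Phi(-s1_{E_j})$. Both sequences are nonincreasing and lie in $[0,s]$. By monotonicity it suffices to bound $a_k$ and $b_k$. For $j\ge1$, let $E_j'$ be an event of probability $2^{-j}$ disjoint from $E_j$.

In \eqref{eq:Phi} take $D_1=s1_{E_j}$, $D_2=s1_{E'_j}$ and $S=D_1+D_2$. This gives $a_{j-1}\le2C(a_{j-1}-a_j)$. Summing over $1\le j\le k$ gives $ka_k\le2Cs$.

Next take $S=-s1_{E_j}$ and $D_1=D_2=s1_{E'_j}$. The right side of \eqref{eq:Phi} is $2C(b_{j-1}-b_j)$. A sum of two independent copies of $s1_{E_{j+1}}$ is at most $2s$, and is nonzero with probability at most $2^{-j}$. It is therefore stochastically below $2s1_{E'_j}$, so
\[
\Phi(S-D_1-D_2)\le\Phi(-2s1_{E'_j})\le-2b_{j+1}.
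\]
Hence $b_{j+1}\le(b_j-b_{j+1})+2C(b_{j-1}-b_j)$. Summing over $1\le j\le k-1$ gives $(k-1)b_k\le(1+2C)s\le3Cs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shannon}]
It remains to deduce (1) from (3). Let $X$ take $m$ values and put $c=H(X|Y)$. Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. Its joint type $M$ can be encoded in $O(\log n)$ bits. By (A3) and Lemma~\ref{lem:message},
\[
n\,\HH(X|Y)=\HH(X^n|Y^n,M)+O(\log n).
\]
Given $(Y^n,M)$, the sequence $X^n$ is uniform on a conditional type class, of size $N_n\le m^n$. The standard estimate for this size \cite[Chapter~2]{CK11} and the law of large numbers show that $n^{-1}\log_2N_n\to c$ in probability.

Fix $\eps>0$. Let $E$ be the event $|n^{-1}\log_2N_n-c|>\eps$, and let $s=\lceil n\log_2m\rceil$. Then
\[
\lfloor n(c-\eps)\rfloor-s1_E\le\lfloor\log_2N_n\rfloor,\qquad
\lceil\log_2N_n\rceil\le\lceil n(c+\eps)\rceil+s1_E.
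\]
By monotonicity,
\[
\lfloor n(c-\eps)\rfloor+\Phi(-s1_E)\le\HH(X^n|Y^n,M)\le\lceil n(c+\eps)\rceil+\Phi(s1_E).
\]
Since $P(E)\to0$, Lemma~\ref{lem:rare} gives $\Phi(\pm s1_E)=o(n)$. Dividing by $n$ shows that $|\HH(X|Y)-c|\le\eps$, and $\eps$ was arbitrary.
\end{proof}

\section{Conclusion}

The entropy distance of the majorization lattice extends to matrix majorization, although joins do not. For smooth functionals its triangle inequality is equivalent to a curvature condition together with diminishing returns. Among additive conditional entropies it holds on all alphabets only for Shannon's. Two questions remain open here: a local criterion for $m\ge3$ without the steepness assumption, and the corresponding classification for quantum side information.

\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

We use the classical fact that a continuous function $f$ on an interval is concave if
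\begin{equation}\label{eq:schwarz}
\limsup_{t\to0}\frac{f(s+t)+f(s-t)-2f(s)}{t^2}\le0
\end{equation}
at every interior point $s$. (Otherwise $f(s)-\eps s^2$ minus a suitable affine function has an interior local minimum for some $\eps>0$, and \eqref{eq:schwarz} fails there.)

The function $w=w_b$ is concave. It is upper semicontinuous by compactness in \eqref{eq:wb}, and lower semicontinuous by \cite[Theorem~10.2]{Roc70}. So it suffices to check \eqref{eq:schwarz} for $h-w$ at each $p\in\Delta^\circ$ and in each direction $\eta\in T$.

Take a maximizer in \eqref{eq:wb}, discard the zero vectors, and write $z_j=\theta_jp^j$ with $\theta_j>0$ and $p^j\in\Delta$. Let $\ell\ge w$ be affine with $\ell(p)=w(p)$. Then
\[
\ell(p)=\sum_j\theta_j\bigl(h(p^j)-b_j\cdot p^j\bigr)\le\sum_j\theta_jw(p^j)\le\sum_j\theta_j\ell(p^j)=\ell(p).
\]
It follows that
\begin{equation}\label{eq:contact}
h(p^j)-b_j\cdot p^j=w(p^j)=\ell(p^j)\qquad\text{for every remaining }j.
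\end{equation}

\emph{The case $m=2$.} If some $p^j$ equals $p$, then $h-w$ lies below the affine function $q\mapsto b_j\cdot q$ and equals it at $p$. Otherwise there are points $p^j$ on both sides of $p$, and $w=\ell$ near $p$. In both cases \eqref{eq:schwarz} holds.

\emph{The case $m\ge3$.} By \eqref{eq:contact}, the affine majorant $q\mapsto\ell(q)+b_j\cdot q$ of $h$ equals $h$ at $p^j$. Steepness gives $p^j\in\Delta^\circ$.

For $z$ with positive entries, let $Q_z=-D^2h(z)$, where the Hessian is that of the homogeneous extension. This is a nonnegative quadratic form on $\R^m$ with kernel $\R z$, and $Q_{\theta z}=Q_z/\theta$. For such a form write $Q^*(\xi)=\sup_{\zeta\in\R^m}\{2\xi\cdot\zeta-Q(\zeta)\}$. For $q\in\Delta^\circ$,
\[
Q^*_{\theta q}(\xi)=\begin{cases}\theta K_h(q,\xi)&\text{if }\xi\cdot q=0,\\ +\infty&\text{otherwise.}\end{cases}
\]
Condition (K) therefore gives $Q_p^*\le\sum_jQ_{z_j}^*$. The right side equals $\widetilde Q^*$, where
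\[
\widetilde Q(\zeta)=\min\Bigl\{\sum_jQ_{z_j}(\zeta_j):\ \zeta_j\in\R^m,\ \sum_j\zeta_j=\zeta\Bigr\}.
\]
The minimum is attained, since it is that of a nonnegative quadratic form on an affine space. Taking conjugates again gives $\widetilde Q\le Q_p$.

We can thus write $\eta=\sum_j\eta_j$ with $\sum_jQ_{z_j}(\eta_j)\le Q_p(\eta)$. For small $|t|$, the vectors $z_j+t\eta_j$ are feasible in \eqref{eq:wb} at $p+t\eta$. Hence
\[
(h-w)(p+t\eta)\le\psi(t):=h(p+t\eta)-\sum_j\bigl[h(z_j+t\eta_j)-b_j\cdot(z_j+t\eta_j)\bigr],
\]
with equality at $t=0$. Since $\psi''(0)=-Q_p(\eta)+\sum_jQ_{z_j}(\eta_j)\le0$, condition \eqref{eq:schwarz} follows. \qed

\section{Proof of Theorem~\ref{thm:main} (Only If Part)}\label{app:necessity}

Assume \eqref{eq:diamond}. Fix $\lambda\in\E$ supported in $\Delta^\circ$, and write $h=h_\lambda$. For regular $g$ and $s\in\Delta^\circ$, let $\ell^g_s$ be the affine function tangent to $g$ at $s$, and put $\ell_s=\ell^h_s$. Since the Hessian is negative definite, $\ell^g_s>g$ on $\Delta\setminus\{s\}$. We call a signed measure of the form
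\[
[p,\eta]=\tfrac12(\delta_{p+\eta}+\delta_{p-\eta})-\delta_p,\qquad p\pm\eta\in\Delta,
\]
a \emph{spread}.

\medskip
\emph{Step 1: Perturbing $\lambda$.} Let $p,q\in\Delta^\circ\setminus\supp\lambda$, possibly equal. For small $c>0$ there is $\sigma_*\in\E$, supported in $\Delta^\circ$, with mass exactly $c$ at each point of $\{p,q\}$. For $0<\eps<c$ put $\sigma_\eps=\lambda+(\eps/c)(\sigma_*-\lambda)$. This experiment has mass $\eps$ at each point of $\{p,q\}$, and its support $S$ does not depend on $\eps$. For spreads $a=[p,\eta]$ and $b=[q,\zeta]$, put
\[
\mu_\eps=\sigma_\eps+\eps a,\qquad\nu_\eps=\sigma_\eps+\eps b.
\]
Both dominate $\sigma_\eps$. Let $\rho_\eps$ be a coupling that attains $J_F(\mu_\eps,\nu_\eps)$. By \eqref{eq:diamond},
\begin{equation}\label{eq:rho}
F(\rho_\eps)\ge F(\mu_\eps)+F(\nu_\eps)-F(\sigma_\eps).
\end{equation}

We claim that $\rho_\eps\to\lambda$ as $\eps\to0$. The $\rho_\eps$ have boundedly many atoms, so every limit point $\rho$ belongs to $\E$. It satisfies $\rho\succeq\lambda$ and $F(\rho)\ge F(\lambda)$. By the mean value theorem, $F(\rho)-F(\lambda)=\ip g{\rho-\lambda}$ for some regular $g$. Since $\lambda$ is obtained by processing $\rho$, their posteriors $P\sim\lambda$ and $P'\sim\rho$ satisfy $\mathbb E[P'|P]=P$. Thus
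\[
0\le\ip g{\rho-\lambda}=\mathbb E\bigl[g(P')-\ell^g_P(P')\bigr].
\]
This forces $P'=P$ and proves the claim.

Below we apply the mean value theorem on segments whose endpoints both tend to $\lambda$. The resulting derivative $g$, which depends on $\eps$, tends uniformly to $h$. Then $\ell^g_s\to\ell_s$ for every $s\in\Delta^\circ$, by \cite[Theorem~25.7]{Roc70}.

\medskip
\emph{Step 2: An upper bound that treats the atoms separately.} Define $\gamma>0$ by
\[
3\gamma=\min_{s,s'\in S,\ s\ne s'}\ \min_\Delta\bigl(\tfrac12\ell_s+\tfrac12\ell_{s'}-h\bigr).
\]
Take $\eta$ and $\zeta$ so small that $p\pm\eta$ and $q\pm\zeta$ are interior, $\|\ell_{p\pm\eta}-\ell_p\|<\gamma$ and $\|\ell_{q\pm\zeta}-\ell_q\|<\gamma$. Suppose that $\|g-h\|\le\gamma$, and that for each $s\in S$ we have continuous concave functions $u_s,v_s$ with
\begin{equation}\label{eq:local}
u_s+v_s\ge g,\qquad u_s\ge\tfrac12\ell_s-\gamma,\qquad v_s\ge\tfrac12\ell_s-\gamma\qquad\text{on }\Delta.
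\end{equation}
For $s\ne s'$ we then have $u_s+v_{s'}\ge h+\gamma\ge g$. So the concave functions $u=\min_su_s$ and $v=\min_sv_s$ satisfy $u+v\ge g$.

Write $\mu_\eps=\sum_{s\in S}\mu^s$, where $\mu^p=\eps(\delta_p+a)$ and $\mu^s=\sigma_\eps(\{s\})\delta_s$ for $s\neq p$. Decompose $\nu_\eps$ in the same way, with $\nu^q=\eps(\delta_q+b)$. Since $\rho_\eps\succeq\mu_\eps,\nu_\eps$,
\begin{equation}\label{eq:glue}
\ip g{\rho_\eps}\le\ip u{\mu_\eps}+\ip v{\nu_\eps}\le\sum_{s\in S}\bigl(\ip{u_s}{\mu^s}+\ip{v_s}{\nu^s}\bigr).
\end{equation}
For $s\notin\{p,q\}$ we always take $u_s=v_s=\frac12\ell^g_s$. This satisfies \eqref{eq:local} for small $\eps$ and contributes exactly $\sigma_\eps(\{s\})g(s)$ to \eqref{eq:glue}.

\medskip
\emph{Step 3: Spreads at different points give (C2).} Let $p\ne q$ and put $\rho'_\eps=\sigma_\eps+\eps a+\eps b\in\E$. Choose $g$ by the mean value theorem so that $F(\rho_\eps)-F(\rho'_\eps)=\ip g{\rho_\eps-\rho'_\eps}$. Take
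\[
u_p=\min_\pm\ell^g_{p\pm\eta}-\tfrac12\ell_p,\quad v_p=\tfrac12\ell_p,\qquad
u_q=\tfrac12\ell_q,\quad v_q=\min_\pm\ell^g_{q\pm\zeta}-\tfrac12\ell_q.
\]
These satisfy \eqref{eq:local} for small $\eps$, and the right side of \eqref{eq:glue} equals $\ip g{\rho'_\eps}$. Hence $F(\rho_\eps)\le F(\rho'_\eps)$. By \eqref{eq:rho},
\[
0\le F(\rho'_\eps)-F(\mu_\eps)-F(\nu_\eps)+F(\sigma_\eps)
=\eps^2\int_0^1\!\!\int_0^1\ip{k_{\sigma_\eps+t\eps a+t'\eps b}}{a\otimes b}\,dt\,dt'.
\]
Dividing by $\eps^2$ and letting $\eps\to0$ gives
\begin{equation}\label{eq:kpos}
\ip{k_\lambda}{a\otimes b}\ge0.
\end{equation}

Shrinking the two spreads shows that $D_p^2D_q^2k_\lambda(p,q)[\eta,\eta;\zeta,\zeta]\ge0$. By continuity this holds for all $p,q\in\Delta^\circ$ and all $\eta,\zeta\in T$. Integrating it gives \eqref{eq:kpos} for all spreads in $\Delta^\circ$, and continuity extends \eqref{eq:kpos} to all spreads. Experiments supported in $\Delta^\circ$ are dense in $\E$, as one sees by contracting the atoms towards $\pi$. So \eqref{eq:kpos} holds for every $\lambda\in\E$.

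For every spread $a$, the continuous function $q\mapsto\ip{k_\lambda(\cdot,q)}a$ is therefore midpoint convex, hence convex. If $\mu\preceq\nu$, then
\[
\ip{h_\nu-h_\mu}a=\int_0^1\ip{k_{(1-t)\mu+t\nu}}{a\otimes(\nu-\mu)}\,dt\ge0.
\]
Since $a$ is arbitrary, $h_\nu-h_\mu$ is convex. This is (C2).

\medskip
\emph{Step 4: Spreads at the same point give (C1).} We may assume $m\ge3$. Let $q=p$, and let $\xi\cdot p=\xi\cdot\eta=0$. Write $K_0=K_h(p,\xi)$ and $K_\pm=K_h(p\pm\eta,\xi)$. Let $\zeta_0$ attain the maximum in \eqref{eq:K} at $p$, so that $\xi\cdot\zeta_0=-D^2h(p)[\zeta_0,\zeta_0]=K_0$. Take $\zeta=t\zeta_0$ with $t>0$ small, and put
\[
c_\pm=\max_{r\in\Delta}\bigl\{t\,|\xi\cdot r|+h(r)-\ell_{p\pm\eta}(r)\bigr\}\ge0.
\]
As $t\to0$ the maximizers tend to $p\pm\eta$, where $\xi\cdot r$ vanishes. Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
c_\pm=\tfrac12t^2K_\pm+o(t^2),\qquad\ip hb=-\tfrac12t^2K_0+o(t^2).
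\end{equation}

Choose $g$ by the mean value theorem so that $F(\rho_\eps)-F(\mu_\eps)=\ip g{\rho_\eps-\mu_\eps}$. Take
\[
u_p=\min_\pm(\ell_{p\pm\eta}+c_\pm)-\tfrac12\ell_p+\|g-h\|,\qquad
v_p(r)=\tfrac12\ell_p(r)-t\,|\xi\cdot r|.
\]
These satisfy \eqref{eq:local} when $t\max_x|\xi_x|\le\gamma$. By \eqref{eq:rho} and \eqref{eq:glue}, for small $\eps$,
\[
F(\nu_\eps)-F(\sigma_\eps)\le\ip g{\rho_\eps-\mu_\eps}\le\eps\Bigl(\frac{c_++c_-}2-t^2K_0+2\|g-h\|\Bigr).
\]
Dividing by $\eps$ and letting $\eps\to0$ gives $\ip hb\le\frac12(c_++c_-)-t^2K_0$. Letting $t\to0$ and using \eqref{eq:taylor}, we obtain $2K_0\le K_++K_-$.

This holds at every interior $p\notin\supp\lambda$, for all sufficiently small $\eta\in T$ orthogonal to $\xi$. The requirement $\xi\cdot p=0$ can be met by adding a constant to $\xi$. By \eqref{eq:schwarz}, $K_h(\cdot,\xi)$ is convex on every segment in $\Delta^\circ$ that is orthogonal to $\xi$ and misses $\supp\lambda$. Since $m\ge3$, every segment is a limit of parallel segments that miss this finite set. So $h_\lambda$ satisfies (K).

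Finally let $\lambda\in\E$ be arbitrary, and take $\lambda_n\to\lambda$ supported in $\Delta^\circ$. Each $d_{h_{\lambda_n}}$ satisfies the triangle inequality, by Theorem~\ref{thm:dual}. Since $h_{\lambda_n}\to h_\lambda$ uniformly, so does $d_{h_\lambda}$. Applying the argument above to the smooth linear functional $\ip{h_\lambda}\cdot$, at the experiment $\delta_\pi$, shows that $h_\lambda$ satisfies (K). \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

The functionals in parts 1, 3 and 4 are continuous and strictly monotone, so only the triangle inequality is at issue.

\medskip
\emph{Part 1.} We saw that $H$ satisfies (K). For $F=\exp\ip H\cdot$ we have $h_\mu=F(\mu)H$. Positive multiples of $H$ satisfy (K), and (C2) holds because $F$ is monotone.

\medskip
\emph{Part 2.} The affinity is a positive multiple of $\ip h\mu$, where $h(p)=\prod_xp_x^{\theta_x}$. Here
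\[
-D^2h(p)[\eta,\eta]=h(p)\Bigl(\sum_x\theta_x(\eta_x/p_x)^2-\Bigl(\sum_x\theta_x\eta_x/p_x\Bigr)^2\Bigr),
\]
which is positive for $0\ne\eta\in T$. At a boundary point $p$, the value $h((1-t)p+t\pi)$ has order $t^c$ with $c=\sum_{x:p_x=0}\theta_x<1$. So $h$ is steep. When $\xi\cdot p=0$,
\[
K_h(p,\xi)=\sum_x\frac{(p_x\xi_x)^2}{\theta_x\,h(p)}.
\]
The map $(y,s)\mapsto y^2/s$ is jointly convex and nonincreasing in $s>0$, and $h$ is concave. Hence (K) holds.

\medskip
\emph{Parts 3 and 4 for $\alpha>1$ and $m\ge3$.} In both cases $F=g(\ip h\cdot)$, where $g'>0$ and $h$ is one of the symmetric functions $-\|\cdot\|_\alpha$ and $S_\alpha$. We describe an experiment by those columns $(P(x,y))_x$ that do not reveal $X$, and put all remaining mass on outputs that do. Using only the first three coordinates, and for small $\eps$, take
\[
\sigma:\ \eps(1,1,1);\qquad\mu:\ \eps(1,1,0);\qquad\nu:\ \eps(1,0,\tfrac12),\ \eps(0,1,\tfrac12).
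\]
Then $\sigma\preceq\mu,\nu$, and every coupling of $\mu$ and $\nu$ reveals $X$. To first order in $\eps$, inequality \eqref{eq:diamond} requires $D(0)\le D(1)$, where $D(t)=h(1,1,t)-h(2,0,t)$. In the two cases,
\[
D(t)=(2^\alpha+t^\alpha)^{1/\alpha}-(2+t^\alpha)^{1/\alpha}
\qquad\text{and}\qquad
D(t)=\frac{2^\alpha-2}{\alpha-1}\,(2+t)^{1-\alpha}.
\]
Both are strictly decreasing, so the triangle inequality fails.

\medskip
\emph{The rest of part 3.} If $\alpha<1$, or if $m=2$ and $\alpha>1$, then Arimoto's entropy is smooth, with
\[
h_\mu=\frac1{N(\mu)}\cdot\frac\alpha{1-\alpha}\|\cdot\|_\alpha,\qquad N(\mu)=\ip{\|\cdot\|_\alpha}\mu.
\]
Condition (C2) says that $N(\mu)\le N(\nu)$ whenever $\mu\preceq\nu$. This is true for $\alpha>1$ and false for $\alpha<1$. For $m=2$, condition (C1) is automatic.

\medskip
\emph{Part 4 for $\alpha<1$.} The function $S_\alpha$ is regular. Put $\beta=2-\alpha$, $A=\sum_xp_x^\alpha$ and $B=\sum_xp_x^\beta$. Then
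\[
\alpha K_{S_\alpha}(p,\xi)=\sum_xp_x^\beta\xi_x^2-\frac1B\Bigl(\sum_xp_x^\beta\xi_x\Bigr)^2.
\]
Fix $p\in\Delta^\circ$, and add a constant to $\xi$ so that $\sum_xp_x^\beta\xi_x=0$. Let $\eta\in T$ be orthogonal to $\xi$, and put $t_x=\eta_x\xi_x$, so that $t\in T$. The second derivative in the direction $\eta$ is
\begin{equation}\label{eq:second}
\beta(\beta-1)\sum_xp_x^{-\alpha}t_x^2-\frac{2\beta^2}B\Bigl(\sum_xp_x^{1-\alpha}t_x\Bigr)^2.
\end{equation}

Every nonzero $t\in T$ arises in this way. To see this, relabel so that $t_1>0>t_2$, and define $\xi$ by
\[
(p_x^\beta\xi_x)_x=(z,\ m-2-z,\ -1,\dots,-1),\qquad0<z<m-2.
\]
As $z$ crosses this interval, $\sum_xt_x/\xi_x$ runs from $+\infty$ to $-\infty$. At a zero of this sum, take $\eta_x=t_x/\xi_x$.

By the Cauchy--Schwarz inequality, for $t\in T$,
\[
\Bigl(\sum_xp_x^{1-\alpha}t_x\Bigr)^2=\Bigl(\sum_x(p_x^{1-\alpha}-1/A)\,t_x\Bigr)^2\le\Bigl(B-\frac1A\Bigr)\sum_xp_x^{-\alpha}t_x^2,
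\]
with equality for $t_x=p_x-p_x^\alpha/A$. This vector vanishes only for uniform $p$, where $AB=1$. So \eqref{eq:second} is nonnegative for all $t\in T$ if and only if $AB\le2\beta/(\beta+1)$. Hence (K) is equivalent to \eqref{eq:tsallis}.

Finally put $s=1-\alpha$. Then $AB=\sum_{x,x'}p_xp_{x'}\cosh\bigl(s\log(p_x/p_{x'})\bigr)$, and \eqref{eq:tsallis} reads
\[
\Gamma(s):=\frac{2+s}s\,\sup_{p\in\Delta^\circ}(AB-1)\le1.
\]
The function $\Gamma$ is continuous on $(0,1)$. For each $p$, the ratio $(AB-1)/s^2$ is nondecreasing in $s$. So $\Gamma$ is increasing and tends to $0$ as $s\to0$. As $s\to1$, we have $AB\to m\sum_xp_x^2$, which can be close to $m$, so $\Gamma$ eventually exceeds $1$. The admissible orders therefore form an interval $[\alpha_m,1]$ with $0<\alpha_m<1$.

For $p=\bigl(\frac12,\frac1{2(m-1)},\dots,\frac1{2(m-1)}\bigr)$ we have $AB-1\ge\frac14s^2\log^2(m-1)$. Thus $\Gamma(s)\le1$ forces $s\le2/\log^2(m-1)$. \qed

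\end{document}
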